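# The Price of Learning in Competitive Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competitive algorithms for online resource allocation are usually told the success probability of every action. We ask which of their guarantees survive when $K$ such probabilities must be learned from bandit feedback under adversarial arrivals. Cheung, Ma, Simchi-Levi and Wang answered this question for inventory balancing. We answer it for arbitrary randomized algorithms.

Suppose an algorithm earns an $\alpha$-fraction of the optimum over $T$ periods, with a shortfall of variance proxy $V$. For rewards with bounded differences, we show that the same ratio can be kept under learning, and that the worst-case additive loss is
$$\tilde\Theta\big(\min\{\sqrt{KV},\;K^{1/3}T^{2/3}\}\big).$$
The upper bounds are black-box reductions, and the lower bound applies to every learner. Thus a high-probability guarantee transfers at the usual square-root cost. A guarantee that holds only in expectation can cost $T^{2/3}$, even with one unknown probability.

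We apply the reduction to online matching with unknown stochastic rewards. In the advertising model we obtain the optimal ratio $1-1/e$ at every inventory level, with loss $\tilde O(\sqrt{K\cdot\mathsf{OPT}})$. The previous ratio at unit inventory was $1/2$. When probabilities also depend on the customer, we obtain the ratio $0.531$ with a loss of the same order.

## 1. Introduction

A platform that sells clicks, rooms or appointment slots must ration its stock among customers whom it cannot forecast. Competitive analysis offers many algorithms for this task, each guaranteed to earn a fixed fraction of the optimum on every arrival sequence. Almost all of them take the probability that a customer accepts an offer as an input. A real platform has to estimate that probability from the offers it makes.

Cheung et al. (2018) showed that one of these algorithms, inventory balancing, can be combined with bandit learning. Its ratio is preserved up to an additive loss of $\tilde O(\sqrt{K\cdot\mathsf{OPT}})$, where $K$ is the total number of unknown probabilities. Their proof uses a special feature of inventory balancing: its primal-dual certificate holds period by period on every history. The resulting ratio tends to $1-1/e$ for large inventories and falls to $1/2$ for unit inventories.

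Algorithms that do better at small inventories are randomized, and their guarantees require an input that is independent of their coin tosses. A sequence of estimates is not such an input. The coins determine which actions are tried, and hence which estimates the algorithm receives later. A learner therefore acts as an adaptive adversary against its own allocation rule, and against an adaptive adversary even unweighted matching has ratio $1/2$.

This leads to the question of the present paper: *Which competitive guarantees can be kept when customer behavior has to be learned, and at what cost?*

### 1.1 Description of Model and Contributions

Customers arrive in an adversarial sequence. Each is served by one action, which succeeds with one of $K$ unknown probabilities. The reward is any function of the history that is nondecreasing in the successes. An *informed* algorithm is told the probabilities as each customer arrives, and a *learner* is not. The benchmark $\mathsf{OPT}$ knows the probabilities and all arrivals in advance.

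**A reduction for every algorithm.** We run an arbitrary informed algorithm on optimistic estimates that are lowered only rarely. Outside an exceptional event of probability $T^{-2}$, any event is at most $e^{\tilde O(K)}$ times as likely for this learner as it is for the informed algorithm on some *fixed*, more favorable input (Theorem 1). Exponential tail bounds therefore carry over. In particular, an algorithm with ratio $\alpha$ and variance proxy $V$ yields
$$\mathbb E[\mathsf{ALG}]\ \ge\ \alpha\cdot\mathsf{OPT}-\tilde O(\sqrt{KV}).$$

**A tight rate for the cost of learning.** A second reduction needs no tail bound and loses $\tilde O(K^{1/3}T^{2/3})$ (Theorem 2). The smaller of the two bounds is optimal up to logarithms (Theorem 3). The cost of learning therefore depends on the variance of the hedging strategy, which competitive analysis normally ignores.

**The optimal ratio for advertising at every inventory level.** For the advertising model of Cheung et al., with probabilities that may be shared among advertisers, we prove
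$$\mathbb E[\mathsf{ALG}]\ \ge\ (1-1/e)\,\mathsf{OPT}-\tilde O(\sqrt{K\cdot \mathsf{OPT}})$$
without any assumption on the inventories (Theorem 4).

**Further applications.** With customer-dependent probabilities, the recent ratios $0.531$ and $0.591$ of Udwani (2026) are kept with a loss of the same order (Theorem 5). With concave returns on $n$ resources, every guarantee that holds in expectation is kept with loss $\tilde O(\sqrt{(K+n)\mathsf{OPT}})$ (Theorem 6).

### 1.2 Roadmap

Section 2 gives the model and three applications. Section 3 defines the reduction. Section 4 states its guarantee, the second reduction and the lower bound. Section 5 treats the applications. The proofs are in the appendices.

### 1.3 Literature Review

Table 1 compares our results with the closest earlier work.

*Table 1. Ratios attained with square-root regret under adversarial arrivals.*

| Setting | Cheung et al. (2018) | This paper |
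|---|---|---|
| Advertising, arbitrary inventories | $1/2$ | $1-1/e$ (optimal) |
| Customer-dependent probabilities, arbitrary inventories | $1/2$ | $0.531$, or $0.591$ with equal rewards |
| Large inventories, any family of arrival sequences | ratio of inventory balancing | ratio of any informed algorithm |
| General rewards | not covered | any ratio attained with $V=\tilde O(T)$ |

Cheung et al. compare against an LP relaxation, whose value is at least $\mathsf{OPT}$. Against that LP, the ratio $1-1/e$ is impossible at unit inventory even with known probabilities (Mehta and Panigrahi 2012). Against $\mathsf{OPT}$, a deterministic rule such as inventory balancing still has ratio at most $1/2$ at unit inventory.

#### 1.3.1 Competitive analysis.

Inventory balancing was developed by Mehta et al. (2007) and Golrezaei et al. (2014), and extended to concave returns by Devanur and Jain (2012). For unit inventories, the basic algorithms are Ranking (Karp et al. 1990) and its weighted form, Perturbed Greedy (Aggarwal et al. 2011). Goyal and Udwani (2023) proved the ratio $1-1/e$ for known decomposable probabilities, and Udwani (2026) passed $1/2$ for arbitrary known probabilities.

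High-probability guarantees were studied by Komm et al. (2014) and, for Ranking, by Mihail and Tröbst (2021). For vertex weights, the latter modify the algorithm and obtain a weaker tail, because a light vertex can affect a heavy one. We avoid this obstacle by treating each weight class separately.

#### 1.3.2 Online learning.

Competitive ratios and regret have also been combined for weighted paging (Levy et al. 2024) and packet scheduling (Genalti et al. 2026). Both papers identify randomization as a difficulty and handle it by problem-specific means. Adversarial bandits with knapsacks (Immorlica et al. 2019) allow adversarial outcomes, but compete with a fixed distribution over actions.

#### 1.3.3 Reductions and techniques.

Kakade et al. (2009) and Agarwal et al. (2024) turn offline approximation algorithms into learners, the latter by optimism. In those settings the algorithm restarts with fresh coins in each round. Here a single execution spans the whole learning process.

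We borrow several tools:

- Optimism with infrequent updates appears in Auer et al. (2002).
- A union bound over few possible transcripts is used in adaptive data analysis (Dwork et al. 2015) and robust streaming (Ben-Eliezer et al. 2020).
- Theorem 2 uses the independence of smoothed conformal $p$-values (Vovk et al. 2005).
- Theorem 4 uses the gain splitting of Devanur et al. (2013). It also views stochastic rewards as hidden capacities (Mehta and Panigrahi 2012, Udwani 2024) and keeps one seed per hidden capacity (Vazirani 2021).

## 2. Model Formulation

Fix integers $T\ge2$ and $K\ge1$, and let $\Lambda=\ln(2KT)$. The notation $\tilde O$ hides only constants and powers of $\Lambda$.

**Dynamics.** In period $t\in[T]$ the platform sees a context $x^t$, which specifies a finite set of actions. Each action is either unlabeled or carries a known *label* $k\in[K]$. The platform chooses an action $a^t$ and observes $y^t\in\{0,1\}$. This outcome is a fresh Bernoulli variable with mean $q_k$ if $a^t$ has label $k$, and it is $0$ if $a^t$ is unlabeled.

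The total reward is a known function $F(x,a,y)\in[0,T]$ of the three sequences, nondecreasing in each $y^t$. A *problem* consists of $F$ and a set of admissible context sequences. Short sequences can be padded with idle periods, so $T$ need only bound the horizon from above. The problem has *bounded differences* if changing one pair $(a^t,y^t)$ changes $F$ by at most $1$.

**Model Uncertainty.** An oblivious adversary chooses $x$ and $q\in[0,1]^K$. A learner sees only the contexts so far and its own outcomes. Its reward is denoted $\mathsf{ALG}$.

An informed algorithm faces an *input* $(x,p)$, where $p=(p^1,\dots,p^T)$ and $p^t\in[0,1]^K$. It is shown $p^t$ together with $x^t$, and label $k$ then succeeds with probability $p^t_k$. This is the usual model of competitive analysis, in which each customer reveals their own probabilities on arrival.

**Objective.** Let $\mathsf{OPT}(x,p)$ be the largest expected reward of a policy that knows $(x,p)$ in advance and sees outcomes only as they occur. Write $\mathsf{OPT}$ for its value when $p^t=q$ for all $t$. The *$\alpha$-regret* of a learner is the supremum over $(x,q)$ of $\alpha\,\mathsf{OPT}-\mathbb E[\mathsf{ALG}]$.

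An informed algorithm is *$\alpha$-competitive* if $\mathbb E[F]\ge\alpha\,\mathsf{OPT}(x,p)$ on every input. It is *$(\alpha,V)$-competitive* if, on every input,
$$\mathbb E\exp\big(\lambda(\alpha\,\mathsf{OPT}(x,p)-F)\big)\le e^{\lambda^2V/2}\qquad\text{for all }\lambda\ge0.$$
This condition implies $\alpha$-competitiveness. Conversely, by Hoeffding's lemma, every $\alpha$-competitive algorithm satisfies it with $V=T^2/4$.

We assume throughout that $q_k\le1-T^{-2}$. Lowering larger probabilities to this value changes the law of any execution by at most $1/T$ in total variation. It therefore changes $\mathsf{OPT}$ and $\mathbb E[\mathsf{ALG}]$ by at most $1$.

### 2.1 Application 1: Internet Advertising

Resource $i\in[n]$ has inventory $b_i\ge1$, reward $r_i\in(0,1]$, and a nonempty set $\mathcal K_i\subseteq[K]$ of advertisement types. A context lists the resources compatible with the customer. The platform may do nothing, or attempt a compatible resource $i$ using a label $k\in\mathcal K_i$. The first $b_i$ successes on resource $i$ earn $r_i$ each.

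Disjoint sets $\mathcal K_i$ give the first application of Cheung et al. Overlapping sets describe many small advertisers who share a few advertisement types. In that case $K$ can be far below $\mathsf{OPT}$ even when every $b_i$ equals $1$.

### 2.2 Application 2: Personalized Recommendation

The resources and rewards are as above, but the labels available for a resource may depend arbitrarily on the context. For example, a label may be a pair consisting of a customer segment and a product category.

### 2.3 Application 3: Concave Returns

A successful action adds a known amount in $[0,1]$ to the load $Z_i$ of one known resource $i\in[n]$. The reward is $\sum_i\Phi_i(Z_i)$, where each $\Phi_i$ is concave, nondecreasing and $1$-Lipschitz, with $\Phi_i(0)=0$. The set of admissible arrival sequences is arbitrary, so the best ratio may exceed $1-1/e$.

## 3. Online Allocation Algorithm: STAIR

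For $v,v'\in[0,1]$, define the Hellinger distance $h$ by
$$h^2(v,v')=(\sqrt v-\sqrt{v'})^2+(\sqrt{1-v}-\sqrt{1-v'})^2.$$

> **Algorithm 1: STAIR$(A)$, for an informed algorithm $A$**
>
> Set $u_k=1-T^{-2}$ for all $k$. In each period $t$:
>
> 1. Show $x^t$ to $A$, and announce the current vector $u^t=u$ as the probabilities.
> 2. Play the action chosen by $A$, and give $A$ the real outcome.
> 3. If the label $k$ just played has now been used $N\in\{1,2,4,\dots\}$ times, with empirical mean $\bar y$, set
> $$u_k\leftarrow\min\big\{u_k,\ \max\{v\in[0,1]:N h^2(\bar y,v)\le4\Lambda\}\big\}.$$

**Justification for the Design.** Algorithm $A$ is misled in two ways. Its input depends on its own coins, and its outcomes do not have the announced probabilities. The doubling schedule limits the first effect, since only $e^{\tilde O(K)}$ sequences can be announced. The confidence radius limits the second, since the squared Hellinger errors sum to $\tilde O(K)$.

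## 4. Analysis of the STAIR Algorithm

**Monotonicity of the Benchmark.** Optimistic announcements can only raise the benchmark.

**Lemma 1.** *If $p'\ge p$ coordinatewise, then $\mathsf{OPT}(x,p')\ge\mathsf{OPT}(x,p)$.*

**Performance Guarantee.** Fix $A$, $x$ and $q$. A *run* is the record of the random seed of $A$, the announced vectors, the actions and the outcomes. A *staircase* is a sequence $u=(u^t)$ with entries in $(0,1)$ such that $u^1_k\ge\dots\ge u^T_k\ge q_k$ for every $k$. We write $\mathbb E$ for expectation under STAIR$(A)$, and $\mathbb E_u$ for expectation when $A$ runs on the fixed input $(x,u)$.

**Theorem 1.** *Let $B=560K\Lambda^3$. There is an event $\mathcal G$ of probability at least $1-T^{-2}$ such that, for every nonnegative function $Z$ of the run,*
$$\mathbb E[Z\mid\mathcal G]\ \le\ e^{B}\sup_{u\text{ staircase}}\mathbb E_u[Z].$$
*More generally, fix a cap $w^t(a)\in[q_k,1]$ for each period $t$ and each action $a$ with label $k$. The statement remains true if, under $\mathbb E_u$, algorithm $A$ is shown $u$ but action $a$ succeeds with probability $\min\{u^t_k,w^t(a)\}$.*

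Theorem 1 does not involve the reward function. Taking $Z$ to be an indicator, it applies equally to events such as the violation of a service-level constraint. Caps are needed only for Application 1.

**Corollary 1.**

*(a) Let $Y\in[0,T]$ be a function of the run, and let $\lambda>0$. If $\mathbb E_u e^{-\lambda Y}\le e^{-\lambda G}$ for every staircase $u$, with or without caps, then $\mathbb E[Y]\ge G-B/\lambda-1$.*

*(b) If $A$ is $(\alpha,V)$-competitive, then STAIR$(A)$ satisfies $\mathbb E[\mathsf{ALG}]\ge\alpha\,\mathsf{OPT}-\sqrt{2BV}-1$.*

**Algorithms without Concentration.** When $V$ is large, we instead explore on a schedule that does not depend on $A$. This alone is insufficient. Algorithm $A$ may react to outcomes, and its guarantee says nothing about outcomes that are slightly biased. We therefore give it surrogate outcomes that have *exactly* the announced law and rarely differ from the real ones. These can be generated without knowing $q$.

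**Theorem 2.** *If a problem with bounded differences has an $\alpha$-competitive informed algorithm, then it has a learner with $\alpha$-regret $O\big((K\Lambda)^{1/3}T^{2/3}\big)$.*

**Tightness of the Guarantee.** No method improves on the better of these two reductions by more than logarithmic factors.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. For all $K$ and all $V,T\ge CK$, there is a problem with bounded differences that has a $(3/4,V)$-competitive informed algorithm, and on which every learner has $3/4$-regret at least*
$$c\cdot\min\{\sqrt{KV},\;K^{1/3}T^{2/3}\}.$$

In the construction, the informed algorithm hedges by tossing a coin between trying a product and staying out. If it stays out, it must later make a decision calibrated to the product's success probability. It can read this probability from its input. A learner that stays out has no data, and collecting enough data forfeits the hedge.

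Corollary 1(b) and Theorems 2 and 3 together give the rate stated in the abstract. For $K=1$ and $V=T^2$, they show that a guarantee in expectation need not be learnable with regret $o(T^{2/3})$.

## 5. Guarantees for Applications 1, 2, 3

For Applications 1 and 2 we split resource $i$ into $b_i$ separate units, which leaves $\mathsf{OPT}$ unchanged. Given a nondecreasing $g:[0,1]\to[0,1]$, the informed algorithm *Perturbed Greedy*, written $\mathrm{PG}_g$, draws an independent uniform seed $z_j\in[0,1]$ for each unit $j$. In period $t$ it attempts a compatible unsold unit, if there is one, that maximizes the *priority*
$$r_j\,p_{jt}\,(1-g(z_j)).$$
Here $p_{jt}$ is the largest announced probability among the labels available for $j$, and a label attaining it is used. Ties follow a fixed order.

### 5.1 The Optimal Ratio for Application 1

**Theorem 4.** *In Application 1, for all inventories and all probabilities, STAIR$(\mathrm{PG}_g)$ with $g(z)=e^{z-1}$ satisfies*
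$$\mathbb E[\mathsf{ALG}]\ \ge\ (1-1/e)\,\mathsf{OPT}-O\big(\Lambda^3\sqrt{K\cdot\mathsf{OPT}}\big).$$

The ratio is optimal by the lower bound of Karp et al. (1990). The additive term does not depend on the number of resources.

Two difficulties arise in the proof. First, the announcements change the priority order of the units over time, whereas the known $1-1/e$ analyses for hidden capacities rely on a fixed order. We show that it suffices for each priority to be nonincreasing. Second, one unit with a small success probability can absorb many customers and displace much more than its own value. We prove concentration of the dual certificate within each weight class, where this amplification cannot occur.

### 5.2 Beating One Half for Application 2

Udwani (2026) proves the following for unit inventories and arbitrary known edge probabilities. There is a function $g$ with $g(1)<1$ for which $\mathrm{PG}_g$ is $0.531$-competitive, and another such function that gives $0.591$ when all rewards are equal. His benchmark may also reorder the customers, so it is at least as large as ours.

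**Theorem 5.** *Suppose $g(1)<1$ and $\mathrm{PG}_g$ is $\alpha$-competitive for Application 2. Then STAIR$(\mathrm{PG}_g)$ satisfies*
$$\mathbb E[\mathsf{ALG}]\ge\alpha\,\mathsf{OPT}-\tilde O(\sqrt{K\cdot\mathsf{OPT}}),$$
*with a constant depending only on $g(1)$. In particular, this holds with $\alpha=0.531$, and with $\alpha=0.591$ for equal rewards.*

### 5.3 Every Ratio for Application 3

With concave returns and large loads, any algorithm can be made concentrated at little cost, so the obstruction of Theorem 3 disappears.

**Theorem 6.** *If a problem in Application 3 has an $\alpha$-competitive informed algorithm, then it has a learner with*
$$\mathbb E[\mathsf{ALG}]\ge\alpha\,\mathsf{OPT}-\tilde O\big(\sqrt{(K+n)\,\mathsf{OPT}}\big).$$

## 6. Conclusion

For monotone rewards with bounded differences, learning $K$ probabilities preserves every competitive ratio. The worst-case additive cost is determined by $K$, the horizon and the variance of the informed algorithm. To obtain a square-root learning guarantee for a new allocation problem, it is enough to prove a tail bound with known probabilities.

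Our results have two limits. The outcomes are scalar, as in the two applications that Cheung et al. analyze in detail, while their general framework also allows vector outcomes. Also, the problem in Theorem 3 is built for the purpose, and we do not know whether a classical allocation problem requires $T^{2/3}$ regret at its optimal ratio.

## Appendix A. Proofs of the Upper Bounds in Section 4

### A.1 Proof of Lemma 1

Under $p'$, keep a success of label $k$ in period $t$ with probability $p^t_k/p'^t_k$, and otherwise record a failure. Run the optimal policy for $(x,p)$ on these thinned outcomes. They have the law prescribed by $p$, and the real outcomes dominate them. The claim follows because $F$ is monotone. ∎

### A.2 Proof of Theorem 1

We prove the version with caps. The other version is the case $w\equiv1$. Let $k_t$ be the label played in period $t$. Sums and products over $t$ omit unlabeled actions. Each label is updated at most $J=\lfloor\log_2T\rfloor+1\le1.45\Lambda$ times.

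**Step 1: accuracy.** Let $\mathcal G_1$ be the event that $Nh^2(\bar y,q_k)\le4\Lambda$ at every update. Since $h^2$ is at most the Kullback–Leibler divergence, Chernoff's bound gives failure probability at most $2e^{-4\Lambda}$ for each pair $(k,N)$. Hence $\Pr(\mathcal G_1^c)\le 2KTe^{-4\Lambda}=e^{-3\Lambda}$.

On $\mathcal G_1$ the announced sequence is a staircase. The function $h$ is a metric, and $h(q_k,\cdot)$ increases on $[q_k,1]$. After the update at count $N$ we therefore have $h^2(q_k,u_k)\le16\Lambda/N$. This value of $u_k$ is used at most $N$ times, and the first use of a label contributes at most $2$. Writing $h_t=h(q_{k_t},u^t_{k_t})$, we obtain
$$\sum_t h_t^2\le K(2+16\Lambda J)\le H:=25K\Lambda^2\qquad\text{on }\mathcal G_1.\tag{1}$$

**Step 2: counting.** Each potential update either never occurs or is specified by its time and its success count. This gives at most $1+T(T+1)\le(2T)^2$ possibilities. The set $\mathcal U$ of staircases that can be announced thus satisfies
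$$|\mathcal U|\le(2T)^{2KJ}\le e^{3K\Lambda^2}.$$

**Step 3: the likelihood ratio.** Let $v_t=\min\{u^t_{k_t},w^t(a^t)\}$. If $v_t\ge q_{k_t}$, let $\ell_t$ be the probability of $y^t$ under $\mathrm{Ber}(q_{k_t})$ divided by its probability under $\mathrm{Ber}(v_t)$. Otherwise let $\ell_t=1$. Since $v_t\le1-T^{-2}$, we have $\ell_t\le T^2$.

Put $s=1/(2\Lambda)$. For $0\le\ell\le T^2$ we claim that
$$\ell^{1+s}-1-(1+s)(\ell-1)\le11(\sqrt\ell-1)^2.\tag{2}$$
For $\ell\le4$, the inequality $\ell^s\le1+s(\ell-1)$ bounds the left side by $s(\ell-1)^2\le9(\sqrt\ell-1)^2$. For $\ell\ge4$, the left side is at most $\ell^{1+s}\le e\ell\le4e(\sqrt\ell-1)^2$. This proves (2).

Suppose $v_t\ge q_{k_t}$, and average (2) under $\mathrm{Ber}(v_t)$. The linear term vanishes, and the right side becomes $11h^2(q_{k_t},v_t)\le11h_t^2$. Therefore
$$\mathbb E[\ell_t^s\mid\text{past},a^t]\le1+11h_t^2.$$
This bound is trivial when $v_t<q_{k_t}$. It follows that $\prod_t\ell_t^se^{-11h_t^2}$ has expectation at most $1$. Let $\mathcal G_2$ be the event that this product is at most $e^{3\Lambda}$. By Markov's inequality, $\Pr(\mathcal G_2^c)\le e^{-3\Lambda}$.

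Set $\mathcal G=\mathcal G_1\cap\mathcal G_2$, so that $\Pr(\mathcal G)\ge1-T^{-2}$. On $\mathcal G$,
$$\ln\prod_t\ell_t\le2\Lambda(11H+3\Lambda)\le556K\Lambda^3.$$

**Step 4: comparing runs.** Fix the seed, and consider a run in $\mathcal G$ with announcements $u\in\mathcal U$. Given the same seed and outcomes, $A$ takes the same actions on the fixed input $(x,u)$, because it is shown the same data. The probability of this run under STAIR$(A)$ is therefore $\prod_t\ell_t$ times its probability under $\mathbb E_u$. Summing over runs and averaging over the seed gives
$$\mathbb E[Z\mathbf 1_{\mathcal G}]\le e^{556K\Lambda^3}\sum_{u\in\mathcal U}\mathbb E_u[Z].$$
Now use Step 2 and divide by $\Pr(\mathcal G)\ge3/4$. ∎

### A.3 Proof of Corollary 1

(a) Theorem 1 gives $\mathbb E[e^{-\lambda Y}\mid\mathcal G]\le e^{B-\lambda G}$. By Jensen's inequality, $\mathbb E[Y\mid\mathcal G]\ge G-B/\lambda$. Removing the conditioning costs at most $T\cdot T^{-2}\le1$.

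(b) By Lemma 1, part (a) applies with $Y=F$ and $G=\alpha\,\mathsf{OPT}-\lambda V/2$. Optimize over $\lambda$. ∎

### A.4 Proof of Theorem 2

Assume $K\Lambda\le T$, since otherwise the claim is trivial. Let $m=\lceil(T/K)^{2/3}\Lambda^{1/3}\rceil$, and let $A$ be the informed algorithm.

**The learner.** If the customer offers an action whose label has been explored fewer than $m$ times, *explore* by playing the first such action. In that period, announce $p^t=0$ to $A$, disregard its action, and report the outcome $0$. There are at most $Km$ such periods, and they are determined by $x$.

In every other period, let $p^t_k$ be the mean of the $m$ exploration outcomes of label $k$. Labels whose exploration is incomplete are not on offer, and we set $p^t_k=0$ for them. Announce $p^t$ and play the action of $A$.

Suppose this action is the $N$-th use of label $k$ outside exploration. Let $S_N$ count the successes in these $N$ uses, including the current one. Draw $U_N$ uniformly from $[0,S_N/N]$ if the real outcome is $1$, and from $[S_N/N,1]$ otherwise. Report the outcome $\mathbf 1\{U_N\le p^t_k\}$ to $A$.

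**The reported outcomes have the announced law.** For each label, generate in advance $T$ outcomes and the auxiliary draws that define $U_1,\dots,U_T$. Condition on $S_N$ and on all outcomes and auxiliary draws with index above $N$. These determine $U_{N+1},\dots,U_T$. By exchangeability, the $N$-th outcome is $1$ with conditional probability $S_N/N$, so $U_N$ is conditionally uniform on $[0,1]$.

Hence $U_1,\dots,U_T$ are independent and uniform. They are also independent across labels, and independent of the seed and the exploration outcomes.

Condition on the exploration outcomes, so that $p$ is fixed. The actions of $A$ depend only on its seed and the variables $U_N$ already read, and each new report reads a fresh one. Thus $A$ experiences exactly an informed run on $(x,p)$. Its actions and reported outcomes have expected reward at least $\alpha\,\mathbb E[\mathsf{OPT}(x,p)]$.

**Errors.** Let $\Delta_N=\sqrt{2\Lambda/N}$. By Hoeffding's inequality, with probability at least $1-1/T$, every exploration mean is within $\Delta_m$ of $q_k$ and every $S_N/N$ is within $\Delta_N$ of $q_k$.

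A report differs from the real outcome only if $U_N$ lies between $p^t_k$ and $S_N/N$. On the event above, this forces $|U_N-q_k|\le\Delta_m+\Delta_N$. Whether $U_N$ is read is independent of its value. The expected number of false reports is therefore at most
$$1+2T\Delta_m+4\sqrt{2\Lambda KT}.$$
By bounded differences, each false report and each exploration period costs at most $1$.

Finally, a policy that knows both $p$ and $q$ can turn a $\mathrm{Ber}(p^t_k)$ outcome into a $\mathrm{Ber}(q_k)$ outcome by changing it with probability $|p^t_k-q_k|$. Running the optimal policy for $q$ on the changed outcomes shows that
$$\mathbb E[\mathsf{OPT}(x,p)]\ge\mathsf{OPT}-Km-T\Delta_m-1.$$
The total loss is at most $2Km+3T\Delta_m+4\sqrt{2\Lambda KT}+2=O((K\Lambda)^{1/3}T^{2/3})$. ∎

## Appendix B. A Concentration Inequality

The following is a standard consequence of the entropy method.

**Lemma 2.** *Let $f$ be a bounded function of finitely many independent variables. For each $j$, let $f_j$ be a function that does not depend on the $j$-th variable. Suppose that $|f-f_j|\le c_0$ and $\sum_j(f-f_j)^2\le c_1f+c_2$, where $c_1,c_2\ge0$. Then for $0<\lambda\le1/c_0$,*
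$$\ln\mathbb Ee^{-\lambda f}\le-\frac{\lambda\,\mathbb Ef-c_2\lambda^2}{1+c_1\lambda}.$$

*Proof.* Write $\mathrm{Ent}(X)=\mathbb E[X\ln X]-\mathbb EX\ln\mathbb EX$ and $\phi(z)=e^z-z-1$. Theorem 6.6 of Boucheron et al. (2013) states that, for all real $\lambda$,
$$\mathrm{Ent}(e^{-\lambda f})\le\sum_j\mathbb E\big[e^{-\lambda f}\phi(\lambda(f-f_j))\big].$$
Let $\psi(\lambda)=\ln\mathbb Ee^{-\lambda f}$. Since $\phi(z)\le z^2$ for $|z|\le1$, we get $\lambda\psi'-\psi\le\lambda^2(c_2-c_1\psi')$. Equivalently, the derivative of $(1/\lambda+c_1)\psi(\lambda)$ is at most $c_2$. This function tends to $-\mathbb Ef$ as $\lambda\to0$, and integration gives the claim. ∎

## Appendix C. Proofs for Section 5

Each claimed loss has the form $\sqrt{M\cdot\mathsf{OPT}}$, and the claim is trivial when $\mathsf{OPT}\le M$. By enlarging the constant in $M$, we may assume that $\mathsf{OPT}$ is large enough to absorb additive constants and to put the parameters chosen below in their permitted ranges.

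By the thinning argument of Lemma 1, an optimal policy in Applications 1 and 2 may be assumed to use a best label on every attempt. It may also be assumed to attempt only unsold units.

### C.1 Proof of Theorem 4

For a unit $j$, define
$$q_j^*=\max_{k\in\mathcal K_j}q_k,\qquad \omega_j=r_jq_j^*,\qquad \hat\omega_j^t=r_j\max_{k\in\mathcal K_j}u^t_k.$$
Let $j_t$ be the unit attempted in period $t$. Let $Y=\sum_t\hat\omega^t_{j_t}$ be the announced value of all attempts. We first bound $\mathbb E[Y]$ by Corollary 1(a), using the cap $q_j^*$ for every action on unit $j$.

Fix a staircase $u$. Then $\hat\omega_j^t$ is nonincreasing in $t$ and is at least $\omega_j$. The label chosen for $j$ has announced probability at least $q_j^*$. Under $\mathbb E_u$, every attempt on $j$ therefore succeeds with probability exactly $q_j^*$. We may thus draw independent geometric *capacities* $C_j\in\{1,2,\dots,\infty\}$ with parameters $q_j^*$, and let $j$ be sold at its $C_j$-th attempt.

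**Step 1: deleting a unit.** Fix the capacities and seeds. Let $N_i$ be the number of attempts on unit $i$. Let $P_t$ be the priority of the unit attempted in period $t$, or $0$ if there is none. A superscript $-j$ refers to the execution with unit $j$ deleted.

**Lemma 3.** *For every unit $j$:*

*(i) $N_i\le N_i^{-j}$ for all $i\ne j$, and $P_t\ge P_t^{-j}$ for all $t$.*

*(ii) $\sum_{i\ne j}(N_i^{-j}-N_i)\le N_j$.*

*(iii) For every $\theta>0$, at most $N_j$ periods satisfy $P_t^{-j}<\theta\le P_t$.*

*Proof.* We show by induction that, at every time, each $i\ne j$ has received no more attempts in the full execution than in the execution without $j$. If this holds before period $t$, every unit unsold without $j$ is also unsold in the full execution. Suppose the full execution attempts some $i\ne j$ whose two counts are equal. Then $i$ is unsold in both executions, and it is the best choice in the larger set. It is therefore attempted in both, which completes the induction.

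The containment of unsold sets now gives (i). It also shows that every customer served without $j$ is served in the full execution, which gives (ii).

For (iii), pair the $m$-th attempt on $i\ne j$ in the full execution with the $m$-th attempt on $i$ without $j$. The latter occurs no later, so its priority is at least as large. Hence
$$|\{t:P_t\ge\theta\}|\le N_j+|\{t:P_t^{-j}\ge\theta\}|.$$
By (i), the second set is contained in the first. ∎

**Step 2: an offline assignment.** Put $\beta=3\Lambda$. Call unit $j$ *regular* if $\omega_j\ge1/T$ and $q_j^*C_j\le\beta$. Consider assignments of customers to compatible regular units, in which unit $j$ receives at most $C_j$ customers, each worth $\omega_j$. Let $W$ be the largest value of such an assignment. Fix an optimal one, and let $O_j$ be the set of customers it gives to $j$. These objects depend only on the capacities.

Run the optimal policy on the same capacities. It attempts each unit $j$ at most $C_j$ times, and the expected total $\omega$-value of its attempts is $\mathsf{OPT}$. Units with $\omega_j<1/T$ contribute at most $1$.

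The policy attempts at most $T$ other units. Each has a fresh capacity when first attempted, and $\Pr(q_j^*C_j>\beta)\le e^{1-\beta}$. With probability at least $1-Te^{1-\beta}\ge1-1/T$, all these units are regular. Thus
$$\mathbb EW\ge\mathsf{OPT}-2.$$

Deleting unit $j$ lowers $W$ by at most $\omega_j|O_j|\le\beta$, and these amounts sum to $W$. Lemma 2 with $c_0=c_1=\beta$ and $c_2=0$ gives
$$\ln\mathbb Ee^{-\mu W}\le-(\mu-\beta\mu^2)\,\mathbb EW\qquad(0<\mu\le1/\beta).\tag{3}$$

**Step 3: one weight class.** Condition on the capacities. Divide the regular units into $J=\lfloor\log_2T\rfloor+1\le\beta$ classes of the form $\{j:\sigma/2<\omega_j\le\sigma\}$, for $\sigma=1,\frac12,\frac14,\dots$. For a class $\mathcal C$, let $W_{\mathcal C}=\sum_{j\in\mathcal C}\omega_j|O_j|$ and
$$f_{\mathcal C}=\sum_{j\in\mathcal C}\omega_jg(z_j)N_j+\sum_{j\in\mathcal C}\sum_{t\in O_j}\min\{P_t,\omega_j\}.$$
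The sets $O_j$ are disjoint, and $\omega_{j_t}g(z_{j_t})+P_t\le\hat\omega^t_{j_t}$. Therefore $\sum_{\mathcal C}f_{\mathcal C}\le Y$.

*The mean.* Take $j\in\mathcal C$ and fix all seeds except $z_j$. Let $\theta(z)=\omega_j(1-g(z))$. We claim that
$$N_j\ge|\{t\in O_j:P_t^{-j}<\theta(z_j)\}|.\tag{4}$$
If $N_j=C_j$, this follows from $|O_j|\le C_j$. Otherwise $j$ is never sold, so $P_t\ge\theta(z_j)$ for all $t\in O_j$, and Lemma 3(iii) gives (4).

For $t\in O_j$, choose $\zeta_t\in[0,1]$ such that $P_t^{-j}<\theta(z)$ exactly when $z<\zeta_t$. This number does not depend on $z_j$. By Lemma 3(i), $\min\{P_t,\omega_j\}\ge\theta(\zeta_t)$. Together with (4), this shows that the terms of $f_{\mathcal C}$ indexed by $j$ have expectation at least
$$\sum_{t\in O_j}\omega_j\Big(\int_0^{\zeta_t}g(z)\,dz+1-g(\zeta_t)\Big)=(1-1/e)\,\omega_j|O_j|.$$
Hence, given the seeds outside $\mathcal C$, the mean of $f_{\mathcal C}$ is at least $(1-1/e)W_{\mathcal C}$.

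*The differences.* For $j\in\mathcal C$, let $f_{\mathcal C}^{-j}$ be the same expression evaluated on the execution without $j$, keeping all the sets $O_i$ and setting $N_j^{-j}=0$. It does not depend on $z_j$.

By Lemma 3(i) and (ii), the first sum in $f_{\mathcal C}$ changes by at most $\sigma N_j$ in absolute value. By Lemma 3(i) and (iii), the second changes by at most
$$\int_0^\sigma|\{t:P_t^{-j}<\theta\le P_t\}|\,d\theta\le\sigma N_j.$$
Thus $|f_{\mathcal C}-f_{\mathcal C}^{-j}|\le4\omega_jN_j\le4\beta$. The algorithm's attempts on regular units form a feasible assignment, so $\sum_{j\in\mathcal C}\omega_jN_j\le W$. The squared differences therefore sum to at most $16\beta W$.

Apply Lemma 2 to the seeds in $\mathcal C$, and then average over the other seeds. This gives
$$\ln\mathbb E_u[e^{-\lambda f_{\mathcal C}}\mid C]\le-\lambda(1-1/e)W_{\mathcal C}+16\beta\lambda^2W\qquad\Big(0<\lambda\le\frac1{4\beta}\Big).\tag{5}$$

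**Step 4: all classes.** Let $0<\lambda\le1/(32\beta^3)$. Hölder's inequality, with (5) applied at $J\lambda$, gives
$$\mathbb E_u[e^{-\lambda Y}\mid C]\le e^{-\mu W},\qquad\mu=\lambda(1-1/e-16\beta^3\lambda)\in(0,\lambda].$$
By (3), we obtain $\mathbb E_ue^{-\lambda Y}\le e^{-\lambda G}$ with
$$G=(1-1/e-17\beta^3\lambda)(\mathsf{OPT}-2).$$
This holds for every staircase. Corollary 1(a) with $\lambda=\sqrt{B/(\beta^3\mathsf{OPT})}$ yields, for the real learner,
$$\mathbb E[Y]\ge(1-1/e)\,\mathsf{OPT}-O(\Lambda^3\sqrt{K\cdot\mathsf{OPT}}).\tag{6}$$

**Step 5: from announced to real reward.** Let $X=\sum_tr_{j_t}q_{k_t}$. Only unsold units are attempted, so $\mathbb EX=\mathbb E[\mathsf{ALG}]\le\mathsf{OPT}$. On $\mathcal G$ we have
$$u^t_{k_t}-q_{k_t}\le h_t^2+2h_t\sqrt{q_{k_t}}.$$
By (1) and the Cauchy–Schwarz inequality, $Y-X\le H+2\sqrt{HX}$ on $\mathcal G$. Hence
$$\mathbb E[Y]\le\mathbb E[\mathsf{ALG}]+H+2\sqrt{H\cdot\mathsf{OPT}}+1.$$
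Combining this with (6) proves the theorem. ∎

### C.2 Proof of Theorem 5

Let $\rho=1-g(1)>0$ and $\kappa=1+1/\rho$. Fix a staircase $u$ and the seeds. Let $R_t(S)$ be the expected reward of $\mathrm{PG}_g$ on input $(x,u)$ from period $t$ onward, starting with the set $S$ of unsold units.

**The effect of one unit.** For $j\in S$, let $\pi_j$ be the probability that this execution sells $j$. We claim that
$$-r_j\pi_j/\rho\ \le\ R_t(S)-R_t(S\setminus\{j\})\ \le\ r_j\pi_j.\tag{7}$$

As in Goyal and Udwani (2023), couple the two executions with one common outcome for each pair of a customer and a unit. If the larger unsold set contains the smaller one before a period, it does so afterward. Indeed, either both executions attempt the same unit, or the first attempts a unit that the second does not have.

Let $I$ be the set of units sold only in the execution without $j$. By the containment, the difference in (7) equals $r_j\pi_j-\mathbb E\sum_{i\in I}r_i$. This gives the upper bound.

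Now value unit $i$ at $r_i(1-g(z_i))$. The expected value sold equals the expected sum of the chosen priorities, and this sum is at least as large in the execution with more units. Hence $\rho\,\mathbb E\sum_{i\in I}r_i\le r_j\pi_j$, which gives the lower bound.

**Randomness of the outcomes.** Let $f=\mathbb E_u[F\mid\text{seeds}]$. Suppose period $t$ attempts unit $j$, with success probability $p$. The Doob martingale of $F$ then moves by $(y^t-p)d$, where
$$d=r_j+R_{t+1}(S\setminus\{j\})-R_{t+1}(S)\in[0,\kappa r_j]$$
by (7). Let $0<\mu\le1/(2\kappa)$. We have $(\mu d)^2\le\kappa^2\mu^2r_j$, and $e^{-z-z^2}\le1-z$ for $z\in[0,\frac12]$. Therefore
$$\mathbb E_u\big[e^{-\mu(y^t-p)d-\kappa^2\mu^2r_jy^t}\mid\text{seeds, past}\big]\le e^{\mu pd}(1-\mu pd)\le1.$$
Multiplying over periods gives $\mathbb E_u[e^{-\lambda F}\mid\text{seeds}]\le e^{-\mu f}$, where $\lambda=\mu(1+\kappa^2\mu)$.

**Randomness of the seeds.** Let $f_j$ be the value of $f$ with unit $j$ deleted. By (7), $|f-f_j|\le\kappa r_j\pi_j$, and $\sum_jr_j\pi_j=f$. Lemma 2 applies with $c_0=\kappa$, $c_1=\kappa^2$ and $c_2=0$. Lemma 1 gives $\mathbb E_uf\ge\alpha\,\mathsf{OPT}$, so
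$$\ln\mathbb E_ue^{-\lambda F}\le-\frac{\lambda\,\alpha\,\mathsf{OPT}}{(1+\kappa^2\mu)^2}.$$
Corollary 1(a) now gives $\mathbb E[\mathsf{ALG}]\ge(1-2\kappa^2\mu)\,\alpha\,\mathsf{OPT}-B/\mu-1$. Take $\mu=\sqrt{B/\mathsf{OPT}}$. ∎

### C.3 Proof of Theorem 6

Given the informed algorithm $A$, define $A'$ as follows. In period $t$, it simulates $A$ on the input so far, with a fresh seed and fresh simulated outcomes, and plays the $t$-th simulated action. On a fixed input, the pairs $(a^t,y^t)$ of $A'$ are independent and have the same marginal laws as under $A$.

Fix a staircase $u$. The mean loads $\bar Z_i$ are the same for $A$ and $A'$. Jensen's inequality and Lemma 1 give
$$\bar\Phi:=\sum_i\Phi_i(\bar Z_i)\ge\alpha\,\mathsf{OPT}.$$

Under $A'$, the variance of $Z_i$ is at most $\bar Z_i$. If $\bar Z_i>0$, concavity and monotonicity give $\Phi_i(Z_i)\ge\Phi_i(\bar Z_i)\min\{1,Z_i/\bar Z_i\}$. Since $\Phi_i(\bar Z_i)\le\bar Z_i$, it follows that
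$$\mathbb E_u\Phi_i(Z_i)\ge\Phi_i(\bar Z_i)(1-\bar Z_i^{-1/2})\ge\Phi_i(\bar Z_i)-\sqrt{\Phi_i(\bar Z_i)}.$$
Thus $\mathbb E_uF\ge(\bar\Phi-\sqrt{n\bar\Phi})^+$. This expression is nondecreasing in $\bar\Phi$, so
$$\mathbb E_uF\ge G_0:=(\alpha\,\mathsf{OPT}-\sqrt{n\,\mathsf{OPT}})^+.$$

Let $F_t$ be the reward with the load of period $t$ removed. Then $0\le F-F_t\le1$. Concavity gives $\Phi_i(Z)-\Phi_i(Z-z)\le(z/Z)\Phi_i(Z)$ for $0<z\le Z$, so $\sum_t(F-F_t)\le F$. Lemma 2 with $c_0=c_1=1$ and $c_2=0$ yields
$$\ln\mathbb E_ue^{-\lambda F}\le-\lambda(1-\lambda)G_0\qquad(0<\lambda\le1).$$
Apply Corollary 1(a) to STAIR$(A')$ with $\lambda=\sqrt{B/\mathsf{OPT}}$. ∎

## Appendix D. Proof of Theorem 3 (Lower Bound)

Let $m$ be the largest integer with $Km^4\le V$ and $102Km^3\le T$. If the constant $C$ is large enough, then $m\ge10^5$. Put $D=m^2$ and $L=100m^3$. Note that
$$KD=\Omega\big(\min\{\sqrt{KV},K^{1/3}T^{2/3}\}\big).$$

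**The problem.** There are $K$ consecutive blocks, followed by idle periods. Block $k$ has three parts:

1. For $L$ periods, the platform may *try* (label $k$) or *skip* (unlabeled).
2. For $D$ periods, it *guesses* $0$ or $1$ (both unlabeled).
3. A final context reveals a bit $s\in\{0,1\}$ chosen by the adversary.

Let $N$ be the number of tries in the block, $Z$ the number of successful tries, and $\gamma$ the fraction of guesses equal to $s$. Let $\tau=\min\{1,N/D\}$, and let $\varphi(Z)$ be $\frac12+(Z-L/2)/D$ clipped to $[0,1]$. The score of the block is
$$f=\tau(1+s)(1+\varphi(Z))+(1-\tau)(1+\gamma)\in[1,4].$$
The reward $F$ is $D/5$ times the sum of the scores. It is monotone in the outcomes and lies in $[0,T]$. One period changes a score by at most $5/D$, so $F$ has bounded differences.

**The benchmark.** Fix any input. Let $\xi$ be the mean of $\varphi(Z)$ when all $L$ periods are tried. If $s=0$, the score is at most $2$, and skipping throughout and guessing $0$ attains this. If $s=1$, the score is at most $2(1+\varphi(Z))$. Trying throughout is then optimal, with mean $2(1+\xi)$. These optima add over blocks.

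**The informed algorithm.** In each block, toss a fair coin. On heads, try in all $L$ periods. On tails, skip them all and compute $\xi$ from the announced probabilities. Then guess $1$ throughout with probability $\xi$, and $0$ throughout otherwise. The mean score is
$$\tfrac12(1+\xi)+\tfrac12(2-\xi)=\tfrac32\quad\text{if }s=0,\qquad(1+\xi)+\tfrac12(1+\xi)=\tfrac32(1+\xi)\quad\text{if }s=1.$$
In both cases this is exactly $3/4$ of the optimum. The block rewards are independent and lie in $[0,D]$. By Hoeffding's lemma the algorithm is $(3/4,KD^2/4)$-competitive, and hence $(3/4,V)$-competitive.

**A hard distribution.** Let $\delta=D/L$. Independently for each block, choose
$$(s,q_k)=\begin{cases}(0,\ \frac12-\delta)&\text{with probability }\frac34,\\[2pt](1,\ \frac12+\delta)&\text{with probability }\frac14.\end{cases}$$
Write $\mathbb E_-$ and $\mathbb E_+$ for expectations in the two cases, and let $\eta=L/D^2\le10^{-3}$. If all periods are tried, $Z$ has mean $L/2\mp D$ and variance at most $L/4$. Chebyshev's inequality gives $\xi\le\eta$ in the first case and $\xi\ge1-\eta$ in the second. Three quarters of the expected optimal score is therefore at least
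$$\tfrac34\Big(\tfrac34\cdot2+\tfrac14\cdot2(2-\eta)\Big)\ge\tfrac{15}8-\eta.\tag{8}$$

**Every learner falls short.** Consider one block. Condition on the learner's seed and on all earlier blocks, which are independent of this one. Let $\nu$ be the fraction of its guesses equal to $1$, and put
$$f_-=\tau+(1-\tau)(2-\nu),\qquad f_+=4\tau+(1-\tau)(1+\nu).$$
Then $\mathbb E_-f\le\mathbb E_-f_-+\eta$ and $\mathbb E_+f\le\mathbb E_+f_+$.

Generate the outcomes of successive tries in advance. Both $f_-$ and $f_+$ are functions of the first $D$ of these outcomes. Indeed, those outcomes determine whether $N\ge D$. If so, then $\tau=1$. If not, they determine all the learner's tries and guesses.

The Kullback–Leibler divergence between the two laws of these $D$ outcomes is
$$2D\delta\ln\frac{1+2\delta}{1-2\delta}\le16D\delta^2=0.0016.$$
By Pinsker's inequality, their total variation distance is below $0.03$. Since $f_+\in[1,4]$, we get $\mathbb E_+f_+\le\mathbb E_-f_++0.09$. Moreover, pointwise,
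$$\tfrac34f_-+\tfrac14f_+=\tfrac74-\tfrac12(1-\tau)\nu\le\tfrac74.$$
The learner's expected score is thus at most $\frac74+\eta+0.0225$, which is at least $0.1$ below (8).

Summing over blocks, the average of $\frac34\mathsf{OPT}-\mathbb E[\mathsf{ALG}]$ under the hard distribution is at least $KD/50$. Some fixed pair $(x,q)$ attains at least this average. ∎
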